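\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage{algorithm,algpseudocode}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\refl}{refl}
\DeclareMathOperator{\dist}{dist}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ts}{T_{\mathrm{s}}}

\title{\LARGE \bf The Memory Cost of Higher-Order Tracking\\
in Nonsmooth Time-Varying Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider tracking the minimizer of $f(x;t)+g(x)$ in $\R^n$, where $f$ is smooth and strongly convex with condition number $\kappa>1$, and the time-invariant convex function $g$ is known only through its proximal operator. With a fixed number $N$ of splitting steps per sample, the error bound of Bastianello, Simonetto and Carli contains a term linear in the sampling period $\Ts$. We determine how much memory it takes to remove this term. Suppose that the problem data are bounded, that computations on $f$ are free, and that a method keeps $S$ bits between samples, enough for at least one iterate. Then for every $n\ge2$ the minimax asymptotic error is $\Theta(\min\{\Ts,S^{-1/n}\})$, with constants independent of $n$. Hence order $\Ts^{-2n}$ bits are necessary and sufficient for second-order tracking. When $n$ is exponentially large in $N$, the dependence on $N$ is the Peaceman--Rachford rate, up to factors polynomial in $\kappa$. When $g$ is a set constraint and $n\ge3$, the exponent $1/n$ becomes $1/(n-1)$. These minimax lower bounds hold for randomized methods that know the whole future of $f$.
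\end{abstract}

\begin{keywords}
time-varying optimization, prediction-correction, splitting methods, lower bounds, memory
\end{keywords}

\section{Introduction}\label{sec:intro}
This paper concerns the time-varying problem
\begin{equation}\label{eq:problem}
x^*(t)=\argmin_{x\in\R^n}\{f(x;t)+g(x)\},
\end{equation}
in which $f(\cdot;t)$ is $m$-strongly convex and $L$-smooth, and $g$ is closed, convex and proper. The problem is sampled at the times $t_k=k\Ts$. A method must approximate $x_k^*:=x^*(t_k)$ by a point $x_k$, using a bounded number of proximal evaluations of $g$ per sample.

Bastianello, Simonetto and Carli \cite{bsc} extended the prediction-correction method of \cite{sd} from set constraints to general $g$. With $P$ prediction and $C$ correction steps of forward-backward or Douglas--Rachford splitting, their local bound \cite[Th.~2]{bsc} on the asymptotic error is
\begin{equation}\label{eq:source}
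O(\zeta(C)\Ts^2)+O(\zeta(P+C)\Ts),
\end{equation}
where $\zeta$ decays geometrically. For fixed $P$ and $C$, this is of first order in $\Ts$. By contrast, for smooth problems whose trajectory has bounded higher derivatives, any given order is attainable with a fixed number of steps \cite{sharp}.

The structure of \eqref{eq:problem} suggests that the second term of \eqref{eq:source} can be avoided. Since $g$ never changes, every proximal evaluation stays valid forever, yet the method of \cite{bsc} remembers only its last iterate. We show that the term can indeed be removed, and we find the price. Put
$$
\kappa=\frac Lm,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$
Let the gradient of $f$ drift at speed at most $C_0$, and let the data have size $R$ in the sense of Assumption~\ref{as:bounded} below. With $N$ proximal calls per sample and $S$ bits of memory, enough for one iterate, the best worst-case error in high dimension is
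$$
q^N\min\{C_0\Ts/m,\ RS^{-1/n}\}
$$
up to factors polynomial in $\kappa$. The dependence on $\Ts$ and $S$ is the same in every dimension $n\ge2$. For the set constraints of \cite{sd} and $n\ge3$, the exponent is $1/(n-1)$. In terms of memory, the extension made in \cite{bsc} therefore costs exactly one dimension.

Later work on prediction-correction has added predictors and solvers, Peaceman--Rachford splitting among them \cite{bcs}, and has studied how to allocate a budget of steps \cite{musavi}. These are upper bounds. The closest tracking lower bound that we know is that of Madden, Becker and Dall'Anese \cite{madden}. It concerns methods that take one gradient per sample and stay in the span of past gradients, and it moves through infinitely many dimensions. Here the dimension is fixed, the trajectory is bounded, and a method with enough memory can make its error arbitrarily small.

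Stored tables have long been combined with online iterations in predictive control \cite{zjm}. The closest work on this trade-off is by Pan, Castellano, Shen and Mallada \cite{pan}. They give matching bounds on the number of stored solutions needed to warm-start a fixed number of projected gradient steps in parametric optimization. Our lower bounds leave both the solver and the content of the memory arbitrary. They also allow a method to rewrite its memory, to exploit the smooth drift of $f$, and to work ahead of time. Memory--query trade-offs for a single static problem \cite{marsden,menart} address a different question, at memory sizes polynomial in $n$.

We borrow several tools. The counting argument uses the product theorem for decision trees of Nisan, Rudich and Saks \cite{nrs}. The hard functions adapt the nested constructions of \cite{ny}, Nesterov's chain \cite{nesterov}, and the flat regions that Woodworth and Srebro \cite{ws} use against proximal oracles. The tables use the difference coding of \cite{kt} and, for sets, Dudley's idea of projecting from a surrounding sphere \cite{dudley}.

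\paragraph*{Organization} Section~\ref{sec:model} defines the problem class and the methods. Section~\ref{sec:results} states the results and proves the counting lemma behind the lower bounds. Section~\ref{sec:hard} builds the worst-case problems, and Section~\ref{sec:conclusions} lists open questions. The remaining proofs are in the Appendix.

\paragraph*{Basic definitions} We write $\mathcal S_{m,L}$ for the $m$-strongly convex, $L$-smooth functions on $\R^n$, and $\Gamma_0$ for the closed, convex, proper ones. For $\varphi\in\Gamma_0$ and $\rho>0$, the point $\prox_{\rho\varphi}(z)$ minimizes $\varphi+\frac1{2\rho}\|\cdot-z\|^2$, and $\refl_{\rho\varphi}=2\prox_{\rho\varphi}-I$. Both maps are nonexpansive \cite{bc}. The ball $B(c,r)$ is closed and Euclidean, and $B_R=B(0,R)$. A \emph{$\delta$-net} of a set is a maximal subset whose pairwise distances exceed $\delta$. Every point of the set is within $\delta$ of the net. A $\delta$-net of $B(c,r)$ has at most $(1+2r/\delta)^n$ points.

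\section{Splittings with Finite Memory}\label{sec:model}
Fix constants $0<m<L$, $C_0,R>0$, $C_1,C_2\ge0$ and $C_3\ge C_0^2/(mR)$. We call a problem \emph{admissible} if it meets the following two assumptions.

\begin{assumption}\label{as:source}
We have $g\in\Gamma_0$ and $f(\cdot;t)\in\mathcal S_{m,L}$ for all $t\ge0$. The function $f$ is three times differentiable, with
\begin{align*}
\|\nabla_{tx}f\|&\le C_0,& \|\nabla_{xxx}f\|&\le C_1,\\
\|\nabla_{xtx}f\|&\le C_2,& \|\nabla_{ttx}f\|&\le C_3.
\end{align*}
\end{assumption}

\begin{assumption}\label{as:bounded}
The origin minimizes $g$, and $\|\nabla_xf(0;t)\|\le mR$ for all $t\ge0$.
\end{assumption}

Assumption~\ref{as:source} collects the three assumptions of \cite{bsc}. Assumption~\ref{as:bounded} keeps the trajectory in $B_R$, so that only a bounded part of $g$ has to be learned. It shrinks the class, and so our lower bounds apply to the class of \cite{bsc} too. The condition on $C_3$ lets a gradient drifting at speed of order $C_0$ turn around within its range. For given $C_3>0$, it holds for all large $R$.

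\subsection{Methods and their error}
\begin{definition}
Let $N,S\ge1$ be integers. An \emph{$(N,S)$-method} carries only a string $s_k\in\{0,1\}^S$ from one sample to the next, with $s_0$ fixed. At step $k$ it reads $k$, $s_k$, the function $f$ up to time $t_k$, and a random seed drawn once, independently of the problem. It makes at most $N$ adaptive \emph{calls}: it chooses any $z\in\R^n$ and $\rho>0$, and receives $y=\prox_{\rho g}(z)$ and $g(y)$. It then outputs $x_k$ and $s_{k+1}$. The method knows $\Ts$ and the constants above, and computation within a step is unrestricted.
\end{definition}

Step $k$ includes all the calls made between the outputs $x_{k-1}$ and $x_k$. Thus the algorithm of \cite{bsc}, with its iterate stored in $S$ bits, is a $(P+C,S)$-method. We assume that methods are measurable in the seed. The \emph{error} of a method on a problem is
$$
\mathbb E\limsup_{k\to\infty}\|x_k-x_k^*\|.
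$$
The \emph{minimax error} $\mathcal E$ is the infimum over $(N,S)$-methods of the supremum of the error over admissible problems. We write $\mathcal E_{\rm set}$ when $g$ is restricted to indicator functions of closed convex sets.

Dividing $f$, $g$, $m$, $L$ and the $C_i$ by $\sqrt{mL}$ changes none of our statements. \emph{In all constructions, lemmas and proofs we therefore take $mL=1$.} Then
\begin{equation}\label{eq:q}
1-q=\frac{2m}{1+m},\quad \frac1{1+m}-\frac1{1+L}=q,\quad \frac1{1-q}\le\sqrt\kappa .
\end{equation}

\subsection{Peaceman--Rachford splitting}
Let $f_k=f(\cdot;t_k)$ and $\mathcal T_k=\refl_g\circ\refl_{f_k}$.

\begin{lemma}\label{lem:pr}
For an admissible problem, $\refl_{f_k}$ and $\refl_g$ map $B_R$ into itself, and $\mathcal T_k$ is a $q$-contraction. Its fixed point $z_k^*\in B_R$ satisfies $x_k^*=\prox_{f_k}(z_k^*)$ and $\|z_{k+1}^*-z_k^*\|\le C_0\Ts/m$.
\end{lemma}

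Consequently, from any starting point $z$, $N$ calls give
\begin{equation}\label{eq:correct}
\|\prox_{f_k}(\mathcal T_k^Nz)-x_k^*\|\le q^N\|z-z_k^*\|.
\end{equation}

\subsection{Predicting from a table}
The starting point can be inherited from the previous sample. It can also be predicted, without any call, from a stored description of $g$.

\begin{lemma}\label{lem:table}
Let $X\subset\R^n$ be compact and connected, and let $\mathcal N$ be a $\delta$-net of $X$ with $0\in\mathcal N$. Using one call in each of its first $|\mathcal N|$ steps, a deterministic method can write a table of at most $3n|\mathcal N|$ bits with the following property. If $g,\hat g\in\Gamma_0$ are minimized at $0$ and produce the same table, then $\|\refl_g-\refl_{\hat g}\|\le4\delta$ on $X$.
\end{lemma}

\begin{algorithm}
\caption{Prediction-correction from a table}\label{alg:table}
\begin{algorithmic}[1]
\State spend the first $|\mathcal N|$ steps writing the table of Lemma~\ref{lem:table}
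\For{each later $k$}
\State select, by a fixed rule, a function $\hat g$ of the problem class that produces the stored table
\State compute the fixed point $\hat z_k$ of $\refl_{\hat g}\circ\refl_{f_k}$
\State output $x_k=\prox_{f_k}(\mathcal T_k^N\hat z_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:table} shows what a given memory and number of calls can achieve. We make no claim about its arithmetic cost.

\section{Tracking Error Analysis}\label{sec:results}
All the bounds are expressed through
$$
\Delta_d=\min\{C_0\Ts/m,\ RS^{-1/d}\}.
$$

\begin{theorem}\label{th:lower}
Let $\Ts>0$ and $N,S\ge1$.
\begin{enumerate}
\item[(i)] There is $\vartheta>0$, depending only on $\kappa$, such that
$$\mathcal E\ge\vartheta^N\Delta_n\qquad\text{for all }n\ge2.$$
\item[(ii)] There are an absolute constant $c_*>0$ and a number $K_\kappa$, depending only on $\kappa$, such that
$$\mathcal E\ge c_*\kappa^{-5/4}q^N\Delta_n\qquad\text{for all }n\ge K_\kappa^N.$$
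\end{enumerate}
Both bounds hold even for methods that know all of $f$ in advance.
\end{theorem}

\begin{theorem}\label{th:upper}
Suppose that
\begin{equation}\label{eq:oneiterate}
S\ge n\log_2\big(1+2mR/(C_0\Ts)\big).
\end{equation}
Then a deterministic $(N,S)$-method has error at most $36\sqrt\kappa\,q^N\Delta_n$ on every admissible problem.
\end{theorem}

\begin{theorem}\label{th:sets}
Let $n\ge3$ and assume \eqref{eq:oneiterate}. There is $\vartheta_1>0$, depending only on $\kappa$, such that
$$
\vartheta_1^N\Delta_{n-1}\le\mathcal E_{\rm set}\le192\sqrt\kappa\,q^N\Delta_{n-1}.
$$
The lower bound holds even if all of $f$ is known in advance.
\end{theorem}

The hard problems of Theorem~\ref{th:lower} depend on $\Ts$. This dependence can be removed at an arbitrarily small loss.

\begin{theorem}\label{th:single}
Fix $n\ge2$ and $N$. For each $\Ts>0$, let a deterministic $(N,S(\Ts))$-method be given. Let $\omega(\Ts)>0$ tend to $0$ as $\Ts\to0$. Then there is a single admissible problem on which the errors $E(\Ts)$ of these methods satisfy
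$$
\limsup_{\Ts\to0}\frac{E(\Ts)}{\omega(\Ts)\Delta_n}=\infty .
$$
\end{theorem}

\begin{remark}
Fix $n\ge2$, $N$ and $a>1$. By Theorems~\ref{th:lower} and~\ref{th:upper}, as $\Ts\to0$,
$$
\mathcal E=O(\Ts^a)\quad\Longleftrightarrow\quad S=\Omega(\Ts^{-an}).
$$
For set constraints and $n\ge3$, the threshold is $\Ts^{-a(n-1)}$. There is also a long plateau. Increasing the memory from the single iterate of \eqref{eq:oneiterate} up to $(mR/(C_0\Ts))^n$ bits does not change the order of $\mathcal E$.
\end{remark}

\begin{remark}
On this plateau, no predictor removes the second term of \eqref{eq:source}. In high dimension, and up to factors polynomial in $\kappa$, the only possible improvement is to replace $\zeta(P+C)$ by $q^{P+C}$. The proof of Theorem~\ref{th:upper} achieves this with correction steps alone.
\end{remark}

\begin{remark}
In Theorem~\ref{th:lower}, $f$ is periodic in $t$ and quadratic in $x$, with a constant Hessian. In part (i), $g$ is even $C^\infty$ with condition number at most $3$. The obstacle is thus the lack of a bound on its third derivatives, and kinks are not needed. The bounds treat $g$ as a black box. They do not apply to a method designed for one known function, such as the $\ell_1$ norm.
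\end{remark}

\subsection{Outline of the lower bounds}
We place $M$ independent patches in $g$, on disjoint balls of radius $\delta$, and let $f$ steer the minimizer through a different ball at almost every sample. Each call informs the method about at most one patch, and each patch needs more than $N$ calls. The method cannot keep up unless it remembers something about a fixed fraction of the patches. There is room for about $(R/\delta)^n$ of them.

The next lemma makes this precise. From now on,
$$
\eta=\frac1{4(N+1)},\qquad p=2^{-12(N+1)}=2^{-3/\eta}.
$$
A \emph{strategy} is a deterministic adaptive rule for making calls. Its \emph{transcript} is the sequence of answers it receives.

\begin{lemma}\label{lem:count}
Let $\Sigma$ be a finite set, and consider problems $(f,g_{\bm\sigma})$ with a common $f$, indexed by $\bm\sigma=(\sigma^1,\dots,\sigma^M)\in\Sigma^M$. Fix a window of $W$ consecutive steps, with $S\le W$ and $(1-\eta)W\le M\le W$. Assume the following.
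\begin{enumerate}
\item[(a)] Each call has at most one \emph{address} $i$, determined by the call alone. Its answer depends only on $\sigma^i$, or on no label if it has no address.
\item[(b)] A strategy making at most $N$ calls, all with address $i$, has at most $p|\Sigma|$ transcripts as $\sigma^i$ varies.
\item[(c)] The window contains distinct steps $k_1,\dots,k_M$ such that $x_{k_i}^*$ depends only on $\sigma^i$. Different values of $\sigma^i$ give points at least $2\epsilon$ apart.
\end{enumerate}
Fix an $(N,S)$-method, which may know all of $f$, and fix its seed. If $\bm\sigma$ is uniform, then with probability at least $1-2^{-W}$ more than $2\eta W$ steps of the window have $\|x_k-x_k^*\|\ge\epsilon$.
\end{lemma}

\begin{proof}
\paragraph{Products of transcripts}
This step follows \cite{nrs}. For nonempty $U\subseteq\Sigma$, let $V_i(U,d)$ be the largest number of transcripts, as $\sigma^i$ ranges over $U$, of a strategy making at most $d$ calls with address $i$. If a call splits $U$ into classes $U_a$ according to its answer, then
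$$
\sum_aV_i(U_a,d-1)\le V_i(U,d),
$$
because that call can be followed by the best strategy for each class. Now let $\mathcal I$ be a set of addresses, and consider a strategy making at most $d_i$ calls with address $i$ for each $i\in\mathcal I$. It has at most $\prod_{i\in\mathcal I}V_i(U^i,d_i)$ transcripts on $\prod_{i\in\mathcal I}U^i$. This follows by induction on $\sum d_i$, applying the displayed inequality to its first call. By (b), when every $d_i=N$ it has at most $(p|\Sigma|)^{|\mathcal I|}$ transcripts on $\Sigma^{\mathcal I}$.

\paragraph{Memory}
Call $i$ \emph{cheap} if at most $N$ calls of the window have address $i$. Call it \emph{solved} if $\|x_{k_i}-x_{k_i}^*\|<\epsilon$. Put $Q=\lceil\eta W\rceil$.

Fix a string $s\in\{0,1\}^S$, a set $\mathcal I$ of $Q$ addresses, and the labels outside $\mathcal I$. Run the method through the window from the state $s$, and stop it before it makes an $(N+1)$th call to any one address in $\mathcal I$. By (a), this is a strategy of the kind just considered. Its transcript determines its outputs. By (c), these determine the labels in $\mathcal I$ whenever all of $\mathcal I$ is solved. So at most $(p|\Sigma|)^Q$ choices of these labels make all of $\mathcal I$ cheap and solved from $s$.

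The true state at the start of the window may depend on $\bm\sigma$ in any way, but it is one of $2^S$ strings. Summing over $s$ and $\mathcal I$, the probability that at least $Q$ addresses are cheap and solved is at most
$$
2^S2^Mp^Q\le2^{2W}2^{-3W}=2^{-W}.
$$
The window has at most $NW$ calls, so at most $NW/(N+1)=(1-4\eta)W$ addresses are not cheap. Hence at least $3\eta W$ are cheap. Outside the event above, fewer than $\eta W$ of these are solved.
\end{proof}

The proof uses only the total number of calls in the window. Distributing them unevenly among its steps does not help.

\section{Worst-Case Problems}\label{sec:hard}
\subsection{A curve and two families of patches}
The first ingredient is a smooth closed curve almost all of whose samples are well separated.

\begin{lemma}\label{lem:curve}
There is an absolute constant $K\ge1$ with the following property. Let $n\ge2$ and $r>0$, let the integer $\ell\ge1$ satisfy $\eta(\ell/4)^{n-1}\ge3$, and put $\delta=r/\ell$. There are a multiple $W\ge\eta(\ell/4)^n$ of $\ell$ and a $C^\infty$ curve $c:\R\to\R^n$ of period $W\Ts$ such that
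$$
r\le\|c\|\le3r,\quad \|\dot c\|\le\frac{Kr}{\ell\Ts},\quad \|\ddot c\|\le\frac{Kr}{(\ell\Ts)^2},
$$
and at least $(1-\eta)W$ of the points $c(t_0),\dots,c(t_{W-1})$ are pairwise more than $2\delta$ apart.
\end{lemma}

The second ingredient is a small problem that $N$ calls cannot solve. Let $H=\operatorname{diag}(m,L,m,L,\dots)\in\R^{n\times n}$.

\begin{definition}
A \emph{patch family with gap $\varepsilon$} is a finite family $(\gamma_\sigma)_{\sigma\in\Sigma}$ of convex functions $\R^n\to\R$ such that:
\begin{enumerate}
\item[(P1)] $\gamma_\sigma(u)=\frac12\|u\|^2$ whenever $\|u\|\ge1$;
\item[(P2)] the minimizers $u_\sigma$ of $\frac12u^\top Hu+\gamma_\sigma(u)$ are pairwise at least $2\varepsilon$ apart;
\item[(P3)] a strategy making at most $N$ calls to $\gamma_\sigma$ has at most $p|\Sigma|$ transcripts as $\sigma$ varies.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:nested}
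There is an absolute constant $\mu>0$ such that, for every $n\ge2$, there is a patch family with gap $(\mu q/4)^{18(N+1)}$. Its members are $C^\infty$ and satisfy $\|\nabla^2\gamma_\sigma-I\|\le\frac12$.
\end{lemma}

\begin{lemma}\label{lem:chain}
There is $K_\kappa\ge8$, depending only on $\kappa$, such that for $n\ge K_\kappa^N$ there is a patch family with gap $q^N/(15\kappa^{1/4})$.
\end{lemma}

\subsection{Problem formulation}
Put $\beta=(3/\eta)^{1/(n-1)}$ and
\begin{equation}\label{eq:ell}
r=\frac R{6\kappa},\qquad
\ell=\Big\lceil\max\Big\{\frac{KmR}{C_0\Ts},\ 4\beta S^{1/n}\Big\}\Big\rceil .
\end{equation}
Lemma~\ref{lem:curve} applies and gives $W\ge\eta\beta^nS\ge S$. Since $4\le\ell\le8K\beta R/\Delta_n$, we have
\begin{equation}\label{eq:delta}
\frac{\Delta_n}{48K\kappa\beta}\le\delta\le\frac r4 .
\end{equation}
Let $c_i=c(t_{k_i})$, $i=1,\dots,M$, be the separated samples. The balls $\mathcal B_i=B(c_i,\delta)$ are disjoint and avoid the origin. Given a patch family, put $\psi_\sigma=\gamma_\sigma-\frac12\|\cdot\|^2$ and
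\begin{align}
f(x;t)&=\tfrac12x^\top Hx-\langle(H+I)c(t),x\rangle,\label{eq:f}\\
g_{\bm\sigma}(x)&=\tfrac12\|x\|^2+\delta^2\sum_{i=1}^M\psi_{\sigma^i}\Big(\frac{x-c_i}\delta\Big).\label{eq:g}
\end{align}
Near $\mathcal B_i$, the function $g_{\bm\sigma}$ agrees with the convex function $g_i$ defined by
\begin{equation}\label{eq:gi}
g_i(c_i+\delta u)=\tfrac12\|c_i\|^2+\delta\langle c_i,u\rangle+\delta^2\gamma_{\sigma^i}(u).
\end{equation}
Outside the balls it equals $\frac12\|x\|^2$. It is thus locally convex, hence convex, and it is minimized at $0$. From $\|H+I\|\le2\kappa m$ and $\ell\Ts\ge KmR/C_0$ we get $\|\nabla_xf(0;t)\|\le mR$ and
\begin{equation}\label{eq:slack}
\|\nabla_{tx}f\|\le\frac{C_0}3,\qquad
\|\nabla_{ttx}f\|\le\frac{C_0^2}{3mR}\le\frac{C_3}3 .
\end{equation}
The Hessian of $f$ is constant, so the problem is admissible.

\subsection{Proof of Theorem~\ref{th:lower}}
We use the following fact, which we call \emph{locality}. If two convex functions agree near a minimizer of one of them, then that point minimizes the other too.

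Let $\varphi$ be a strongly convex quadratic, and let $y^0$ minimize $\varphi+\frac12\|\cdot\|^2$. If $y^0$ lies in no ball, it minimizes $\varphi+g_{\bm\sigma}$. If $y^0\in\mathcal B_i$, the minimizer of $\varphi+g_i$ lies in $\mathcal B_i$, since otherwise locality would make it equal to $y^0$. It is therefore the minimizer of $\varphi+g_{\bm\sigma}$.

For a call $(z,\rho)$ we have $y^0=z/(1+\rho)$. Give the call the address $i$ if $y^0\in\mathcal B_i$. By \eqref{eq:gi}, it then returns the point
$$
c_i+\delta\prox_{\rho\gamma_{\sigma^i}}\Big(\frac{z-(1+\rho)c_i}\delta\Big),
$$
and its whole answer is determined by one call to $\gamma_{\sigma^i}$. This gives (a) of Lemma~\ref{lem:count}, and (P3) gives (b). For $\varphi=f_{k_i}$ we have $y^0=c_i$, and \eqref{eq:gi} yields $x_{k_i}^*=c_i+\delta u_{\sigma^i}$. By (P2), condition (c) holds with $\epsilon=\varepsilon\delta$ in every period of the curve.

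Fix the seed and let $\bm\sigma$ be uniform. Each period contains an error of at least $\varepsilon\delta$ with probability at least $1-2^{-W}$. By the reverse Fatou lemma, infinitely many periods do so with probability at least $1-2^{-W}\ge\frac12$. Averaging over the seed, we find a $\bm\sigma$ on which the error of the method is at least $\varepsilon\delta/2$. By \eqref{eq:delta},
$$
\mathcal E\ge\frac{\varepsilon\,\Delta_n}{96K\kappa\beta}.
$$
Part (i) follows from Lemma~\ref{lem:nested} and $\beta\le12(N+1)$. Part (ii) follows from Lemma~\ref{lem:chain}, since $\beta\le2$ when $n\ge8^N$. \hfill$\blacksquare$

\section{Conclusions and Future Directions}\label{sec:conclusions}
For a black-box $g$, bounded data, $n\ge2$ and a fixed number of proximal calls, the first-order term in the bound of \cite{bsc} can be removed only by storing a large amount of information about $g$. Second-order tracking takes order $\Ts^{-2n}$ bits. For set constraints with $n\ge3$, it takes order $\Ts^{-2(n-1)}$ bits.

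Three questions remain open. We identify the optimal rate in $N$ only for general $g$ and in dimension exponential in $N$. In that regime, our bounds still differ by a factor of order $\kappa^{7/4}$. Finally, Algorithm~\ref{alg:table} uses $f$ freely, and the trade-off may change if evaluations of $f$ are limited as well.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemmas~\ref{lem:pr} and~\ref{lem:table} and Theorem~\ref{th:upper}}
\paragraph*{Lemma~\ref{lem:pr}}
For $\varphi\in\mathcal S_{m,L}$, the map $\refl_{\rho\varphi}$ has Lipschitz constant $\max\{\frac{\rho L-1}{\rho L+1},\frac{1-\rho m}{1+\rho m}\}$ \cite{gb}. This equals $q$ when $\rho=1=mL$. So $\mathcal T_k$ is a $q$-contraction. The optimality condition shows that its fixed point is $z_k^*=x_k^*+\nabla f_k(x_k^*)$.

Suppose that $\varphi,\tilde\varphi\in\mathcal S_{m,L}$ satisfy $\|\nabla\varphi-\nabla\tilde\varphi\|\le ma$ everywhere. Since $I+\nabla\varphi$ is $(1+m)$-strongly monotone, their reflections differ by at most $2ma/(1+m)=(1-q)a$.

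Applied to $f_k$ and $f_{k+1}$, this gives
$$
\|z_{k+1}^*-z_k^*\|\le q\|z_{k+1}^*-z_k^*\|+(1-q)C_0\Ts/m,
$$
which is the drift bound. Applied to $f_k$ and $f_k-\langle\nabla f_k(0),\cdot\rangle$, it gives $\|\refl_{f_k}z\|\le q\|z\|+(1-q)R$. Also $\refl_g0=0$. Hence both reflections preserve $B_R$, and $z_k^*\in B_R$.

\paragraph*{Lemma~\ref{lem:table}}
The $\delta$-balls around the net points cover the connected set $X$. We can thus list the net as $w_0=0,w_1,\dots$ so that each $w_i$ with $i\ge1$ is within $2\delta$ of an earlier point $w_{i'}$. We encode points $v_i$ with $\|v_i-\refl_gw_i\|\le\delta$, starting from $v_0=0$.

At step $i$, one call gives $\refl_gw_i$, which lies in $B(v_{i'},3\delta)$. A fixed $\delta$-net of this ball has at most $7^n$ points, so $3n$ bits specify $v_i$. Two functions with the same table have reflections within $2\delta$ on $\mathcal N$, and hence within $4\delta$ on $X$.

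\paragraph*{Theorem~\ref{th:upper}}
We give one method for each term of $\Delta_n$.

First let $\delta=C_0\Ts/m$. By \eqref{eq:oneiterate}, the memory can hold a point $\hat z_k$ of a $\delta$-net of $B_R$. Output $\prox_{f_k}(\mathcal T_k^N\hat z_k)$, and let $\hat z_{k+1}$ be a net point nearest to $\mathcal T_k^N\hat z_k$. By Lemma~\ref{lem:pr},
$$
\|\hat z_{k+1}-z_{k+1}^*\|\le q^N\|\hat z_k-z_k^*\|+2\delta .
$$
By \eqref{eq:q} and \eqref{eq:correct}, the error is at most $2\sqrt\kappa\,q^N\delta$.

Next let $\delta=9RS^{-1/n}$. If $\delta>R$, starting from $z=0$ at every step gives error at most $q^N\delta$. Otherwise, run Algorithm~\ref{alg:table} with $X=B_R$. Its table takes at most $3n(3R/\delta)^n\le(9R/\delta)^n=S$ bits. Since $\refl_{f_k}z_k^*\in B_R$, Lemma~\ref{lem:table} gives
\begin{equation}\label{eq:surrogate}
\|\hat z_k-z_k^*\|\le q\|\hat z_k-z_k^*\|+4\delta .
\end{equation}
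The error is therefore at most $4\sqrt\kappa\,q^N\delta$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:curve}}
Let $J=\lfloor\eta(\ell/4)^{n-1}\rfloor\ge3$ and $W=J\ell\ge\eta(\ell/4)^n$. Draw points $y_j$, $j\in\mathbb Z/J\mathbb Z$, independently and uniformly from the ball of radius $r$ around $(2r,0,\dots,0)$ in $\R^{n-1}$. Fix a smooth $\lambda:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. For $t=(j+a)\ell\Ts$ with $j\in\mathbb Z$ and $a\in[0,1)$, put
\begin{align*}
y(t)&=(1-\lambda(a))y_j+\lambda(a)y_{j+1},\\
c(t)&=\big(y^{(1)}\cos2\pi a,\ y^{(1)}\sin2\pi a,\ y^{(2)},\dots,y^{(n-1)}\big),
\end{align*}
where $y^{(i)}$ are the coordinates of $y(t)$. Then $r\le y^{(1)}\le\|c\|\le3r$. The first two derivatives of $c$ in $a$ are bounded by an absolute multiple of $r$, which gives the bounds on $\dot c$ and $\ddot c$.

At the samples, $a$ is a multiple of $1/\ell$. Two samples with different $a$ are at least $2r\sin(\pi/\ell)\ge4\delta$ apart. Two samples with the same $a$ and with $j\ne j'$ are at distance
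$$
\|(1-\lambda(a))(y_j-y_{j'})+\lambda(a)(y_{j+1}-y_{j'+1})\|.
$$
Since $J\ge3$, the sets $\{j,j'\}$ and $\{j+1,j'+1\}$ differ. So some point appears in this expression with a coefficient of modulus at least $\frac12$. Conditioning on the other points, the distance is at most $2\delta$ with probability at most $(4\delta/r)^{n-1}=(4/\ell)^{n-1}$.

Thus each sample is within $2\delta$ of another with probability at most $J(4/\ell)^{n-1}\le\eta$. For some choice of the $y_j$, at most $\eta W$ samples are of this kind, and we discard them. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:nested}}
The idea is that tilting the patch in a direction $e$ moves its proximal points along $e$, for every step-size, but moves the minimizer along $(H+I)^{-1}e$.

\paragraph*{Construction}
Let $e=(1,1,0,\dots,0)/\sqrt2$ and $\phi(u)=\chi(\|u\|)\langle e,u\rangle$. Here $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. The Hessian of $\phi$ is bounded independently of $n$. Choose an absolute $\mu\in(0,\frac14]$ with $\mu\|\nabla^2\phi\|\le\frac12$, and put
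$$
w=\mu(H+I)^{-1}e,\qquad\theta=\mu q/4,\qquad D=18(N+1).
$$
Then $\|w\|\le\frac14$, and $\dist(w,\R e)=\mu q/2=2\theta$ by \eqref{eq:q}.

For $\sigma=(\sigma_0,\dots,\sigma_{D-1})\in\Sigma=\{\pm1\}^D$, start from $o_0=0$ and $\gamma^0=\frac12\|\cdot\|^2$, and define
\begin{align*}
o_{j+1}&=o_j+\sigma_j\theta^jw,\\
\gamma^{j+1}(u)&=\gamma^j(u)-\mu\sigma_j\theta^{2j}\phi\big((u-o_j)/\theta^j\big).
\end{align*}
Let $\gamma_\sigma=\gamma^D$ and $O_j=B(o_j,\theta^j)$.

Since $\|w\|+\theta<\frac12$, the ball $O_{j+1}$ lies in the interior of $B(o_j,\theta^j/2)$, where the $j$th added term is affine. At any point, therefore, at most one added term has a nonzero Hessian. Hence $\|\nabla^2\gamma^j-I\|\le\frac12$ for all $j$. Moreover, $\gamma_\sigma=\gamma^j$ outside $O_j$, which gives (P1). On $O_j$ we have
\begin{equation}\label{eq:grad}
\nabla\gamma^j(u)=u-(H+I)o_j\in u+\R e .
\end{equation}
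In particular, $u_\sigma=o_D$.

\paragraph*{Separation}
Fix $\sigma_0,\dots,\sigma_{j-1}$, and let $O_{j+1}^\pm$ be the balls obtained for $\sigma_j=\pm1$. Their centers differ by $2\theta^jw$. Hence
\begin{equation}\label{eq:sep}
\dist(u_+-u_-,\R e)\ge2\theta^{j+1}\quad\text{for }u_\pm\in O_{j+1}^\pm .
\end{equation}
Applied at the first bit where two labels differ, this gives (P2) with gap $\theta^D$.

\paragraph*{Transcripts}
For a call $(z,\rho)$, let $y^j=\prox_{\rho\gamma^j}(z)$. This point depends only on the first $j$ bits. If $y^j\notin O_j$ or $j=D$, then by locality $\gamma^j$ gives the true answer. We can therefore answer calls while reading the bits in order. With $j<D$ bits already read, we read $\sigma_j$ only if $y^j\in O_j$, and then repeat the test.

Given the call and the earlier bits, $y^{j+1}\in O_{j+1}$ holds for at most one value of $\sigma_j$. Indeed, if it held for both, then \eqref{eq:grad} would give $(1+\rho)y_\pm^{j+1}\in z+\R e$, contrary to \eqref{eq:sep}. Call this value \emph{expected}, taking $+1$ if there is none.

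A call is answered as soon as it reads an unexpected bit, so a strategy reads at most $N$ such bits. Their positions suffice to replay the whole interaction. The number of transcripts is thus at most
$$
\sum_{i\le N}\binom Di\le(18\,\mathrm e)^{N+1}\le2^{6(N+1)}=p\,2^D,
$$
where $\mathrm e$ is Euler's number. This is (P3). \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:chain}}
\paragraph*{Construction}
In this proof, $D=N+1$ and
\begin{gather*}
\Lambda=\sqrt{\frac2{1-q^2}},\qquad\tau=\frac{mq^{2N}}{50D},\qquad\nu=\frac\tau{20\Lambda},\\
A=\lceil(1+N\nu^{-2})/p\rceil .
\end{gather*}
Note that $1\le\Lambda\le\sqrt2\kappa^{1/4}$ and $\nu\le\frac12$. Choose $K_\kappa\ge8$ so that $2DA\le K_\kappa^N$ for all $N\ge1$. Then $\R^n$ contains orthonormal vectors $e_{j,a},e'_{j,a}$, for $1\le j\le D$ and $1\le a\le A$, with $He_{j,a}=me_{j,a}$ and $He'_{j,a}=Le'_{j,a}$. Let $E_{j,a}$ be the plane spanned by $e_{j,a}$ and $e'_{j,a}$.

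For $\sigma\in\Sigma=\{1,\dots,A\}^D$, put
$$
v_j=\frac{e_{j,\sigma_j}+e'_{j,\sigma_j}}{\sqrt2},\qquad
\bar v_j=\frac{e_{j,\sigma_j}-e'_{j,\sigma_j}}{\sqrt2},
$$
and $\bar v_0=v_{D+1}=0$. The vectors $d_j=\bar v_j-v_{j+1}$, $0\le j\le D$, are orthogonal and have norm at most $\sqrt2$. For $0\le i\le D$, define
\begin{align*}
h^i(x)&=\langle d_0,x\rangle+\sum_{j=1}^iq^j(\langle d_j,x\rangle-\tau)_+,\\
G^i(x)&=\max\{\tfrac12\|x\|^2,\ 5\Lambda^2+h^i(x)\}.
\end{align*}
Each $h^i$ is convex, $\Lambda$-Lipschitz and zero at the origin. Hence $G^i=\frac12\|x\|^2$ for $\|x\|\ge5\Lambda$, and $G^i=5\Lambda^2+h^i$ near $B(0,2\Lambda)$. The functions
$$
\gamma_\sigma(u)=(5\Lambda)^{-2}G^D(5\Lambda u)
$$
satisfy (P1). Calls to $\gamma_\sigma$ and to $G^D$ are equivalent by scaling.

\paragraph*{Separation}
We have $m(1+q)=1-q$ and $L(1-q)=1+q$. Therefore $H(v_j+q\bar v_j)=v_j-q\bar v_j$. The point
$$
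\bar x_\sigma=\sum_{j=1}^Dq^{j-1}(v_j+q\bar v_j)
$$
thus satisfies $H\bar x_\sigma+\sum_{j=0}^Dq^jd_j=0$. Also $\|\bar x_\sigma\|\le\Lambda$, and $\langle d_j,\bar x_\sigma\rangle\ge0$ for $1\le j\le D$. So $\bar x_\sigma$ minimizes $\frac12x^\top Hx+h^D(x)$ when $\tau$ is replaced by $0$.

Restoring $\tau$ lowers this function by an amount in $[0,D\tau]$. By strong convexity, its minimizer moves by at most $\sqrt{2D\tau/m}=q^N/5$. It stays in $B(0,2\Lambda)$, so by locality it minimizes $\frac12x^\top Hx+G^D(x)$.

If $\sigma_j\ne\sigma'_j$, then $\|\bar x_\sigma-\bar x_{\sigma'}\|\ge\sqrt2q^{j-1}\ge\sqrt2q^N$. The true minimizers are thus at least $q^N$ apart. After scaling, (P2) holds with gap $q^N/(10\Lambda)\ge q^N/(15\kappa^{1/4})$.

\paragraph*{One call}
Consider call number $i+1$, where $0\le i<N$, with arguments $(z,\rho)$. Let $z'$ be the projection of $z$ on the sum of all the planes $E_{j,a}$ with $j>i$. Call such a pair $(j,a)$ \emph{heavy} if the projection of $z$ on $E_{j,a}$ has norm greater than $\nu\|z'\|$. At most $\nu^{-2}$ pairs are heavy.

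Suppose that no pair $(j,\sigma_j)$ with $j>i$ is heavy. We claim that $G^i$ and $G^D$ give the same answer. Let $y=\prox_{\rho G^i}(z)$. Since $G^D\ge G^i$, it suffices to prove $G^D(y)=G^i(y)$. This is clear if $\|y\|\ge5\Lambda$, so assume $\|y\|<5\Lambda$.

A subgradient of $G^i$ at $y$ is a convex combination of $y$ and a vector in $\operatorname{span}\{d_0,\dots,d_i\}$. By optimality, there is $\alpha>0$ with
$$
y-\alpha z\in\operatorname{span}\{d_0,\dots,d_i\}.
$$
The vector $z''=z'-\langle v_{i+1},z\rangle v_{i+1}$ is orthogonal to this span, so $\langle z'',y\rangle=\alpha\|z''\|^2$. Also $\|z''\|\ge(1-\nu)\|z'\|\ge\frac12\|z'\|$. It follows that $\alpha\|z'\|\le2\|y\|\le10\Lambda$. For every $j>i$, therefore,
$$
\langle d_j,y\rangle=\alpha\langle d_j,z\rangle\le2\alpha\nu\|z'\|\le\tau .
$$
Hence $h^D(y)=h^i(y)$, which proves the claim.

\paragraph*{Transcripts}
Run the strategy against a fictitious oracle that answers call $i+1$ using $G^i$. This function depends only on $\sigma_1,\dots,\sigma_{i+1}$. So the fictitious run has at most $A^N$ transcripts, and the arguments of its call $i+1$ depend only on $\sigma_1,\dots,\sigma_i$.

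For uniform $\sigma$, some pair $(j,\sigma_j)$ with $j>i$ is heavy for that call with probability at most $\nu^{-2}/A$. By the claim, the true and fictitious runs agree for all but $N\nu^{-2}A^N$ labels. The true run has at most $(1+N\nu^{-2})A^N\le pA^D$ transcripts, which is (P3). \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:sets}}
\paragraph*{Upper bound}
The term $C_0\Ts/m$ is handled as in Theorem~\ref{th:upper}. For the other term, let $\delta=24RS^{-1/(n-1)}$. As before, we may assume $\delta\le R$.

Run Algorithm~\ref{alg:table} with $\hat g$ an indicator function, and with $X$ the sphere $\partial B_R$ together with one radius. Comparing volumes in a spherical shell shows that a $\delta$-net of $X$ has at most $2n(3R/\delta)^{n-1}$ points on the sphere. It has at most $1+R/\delta$ points on the radius. Since $3n(2n+1)\le8^{n-1}$ for $n\ge3$, the table fits in $(24R/\delta)^{n-1}=S$ bits.

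Let $\Pi$ and $\hat\Pi$ be the projections on two sets with the same table. They differ by at most $2\delta$ on the sphere. Let $w\in B_R$. If $w$ lies in both sets, then $\Pi w=\hat\Pi w$. Otherwise, by symmetry, assume $\Pi w\ne w$. The ray from $\Pi w$ through $w$ meets the sphere at a point $\bar w$ at or beyond $w$. Thus $\Pi\bar w=\Pi w$, and $w=(1-a)\Pi\bar w+a\bar w$ for some $a\in(0,1]$.

The point $w'=(1-a)\hat\Pi\bar w+a\bar w$ satisfies $\hat\Pi w'=\hat\Pi\bar w$ and $\|w-w'\|\le2\delta$. Hence $\|\hat\Pi w-\Pi w\|\le4\delta$. So \eqref{eq:surrogate} holds with $8\delta$ in place of $4\delta$, which proves the upper bound.

\paragraph*{Hard sets}
Take $\theta$, $D$ and the patches from the proof of Lemma~\ref{lem:nested}, and put $b_0=\theta^{D/2}/8$. Build \eqref{eq:f} and \eqref{eq:g} in dimension $n-1$, with $\ell$ as in \eqref{eq:ell} for that dimension, but with $r=b_0R/(6\kappa)$. Put $b=b_0/r$. On $\R^{n-1}\times\R$, define
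\begin{align*}
\mathcal K_{\bm\sigma}&=\{(x,\xi):\xi\ge b\,g_{\bm\sigma}(x)\},\\
\tilde f(x,\xi;t)&=f(x;t)+\tfrac12(\xi-\xi_0(t))^2,\\
\xi_0(t)&=\tfrac b2\|c(t)\|^2-1/b .
\end{align*}
The set contains $0$, and the Hessian of $\tilde f$ is $\operatorname{diag}(H,1)$, with $m\le1\le L$. Lemma~\ref{lem:curve} gives
\begin{gather*}
|\xi_0|\le\frac{2r}{b_0}\le\frac{mR}3,\qquad
|\dot\xi_0|\le\frac{3b_0Kr}{\ell\Ts}\le\frac{C_0}3,\\
|\ddot\xi_0|\le\frac{4b_0K^2r}{(\ell\Ts)^2}\le\frac{C_3}3 .
\end{gather*}
With \eqref{eq:slack} and $\|\nabla_xf(0;t)\|\le b_0mR$, this shows that the problem is admissible.

Outside the cylinders $\mathcal B_i\times\R$, the set agrees with $\mathcal K_0=\{\xi\ge\frac b2\|x\|^2\}$. Give a call the address $i$ if its projection on $\mathcal K_0$ lies in $\mathcal B_i\times\R$. By locality, as in the proof of Theorem~\ref{th:lower}, the answer is then the projection on $\{\xi\ge b\,g_i(x)\}$. This gives (a) of Lemma~\ref{lem:count}.

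Fix $i$, and let $g^j$ be defined by \eqref{eq:gi} with $\gamma^j$ in place of $\gamma_{\sigma^i}$. The function $\gamma^j-\frac12\|\cdot\|^2$ vanishes outside the unit ball and has Hessian of norm at most $\frac12$. So its gradient is bounded by $\frac12$ and its value by $\frac14$. Since $\delta\le r/4$, on $\mathcal B_i$ we have
\begin{equation}\label{eq:gbounds}
\|\nabla g^j\|\le4r,\qquad\big|g^j-\tfrac12\|c_i\|^2\big|\le4r\delta .
\end{equation}

\paragraph*{Separation}
At time $t_{k_i}$, the minimizer of $\tilde f$ on $\mathcal K_0$ is $(c_i,\frac b2\|c_i\|^2)$. By locality, the minimizer $(x,\xi)$ on $\mathcal K_{\bm\sigma}$ has $x\in\mathcal B_i$ and depends only on $\sigma^i$. Eliminating $\xi$ gives $\nabla f_{k_i}(x)+\lambda\nabla g_i(x)=0$, where
$$
\lambda=\big(1+b^2(g_i(x)-\tfrac12\|c_i\|^2)\big)_+ .
$$
By \eqref{eq:gbounds}, $\|\nabla f_{k_i}(x)+\nabla g_i(x)\|\le16b_0^2\delta$. The function $f_{k_i}+g_i$ is $\frac12$-strongly convex, so $x$ is within $32b_0^2\delta=\theta^D\delta/2$ of $c_i+\delta u_{\sigma^i}$. Thus (c) holds with $\epsilon=\theta^D\delta/2$.

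\paragraph*{Transcripts}
The projection of $(z,\xi)$ on the epigraph of $b\,g^j$ has first component $y$ satisfying
$$
z=y+\rho\nabla g^j(y),\qquad\rho=b\,(b\,g^j(y)-\xi)_+ .
$$
Fix the first $j$ bits. Let $g_\pm$ be the two possible functions $g^{j+1}$, and let $y_\pm,\rho_\pm$ be the corresponding solutions.

Suppose that $y_\pm\in c_i+\delta O_{j+1}^\pm$ for both signs. Then $\|y_+-y_-\|\le\delta\theta^j$. Also $|g_+-g_-|\le2\mu\delta^2\theta^{2j}\le r\delta\theta^j$. By \eqref{eq:gbounds}, $|\rho_+-\rho_-|\le5b^2r\delta\theta^j$. By \eqref{eq:grad}, $\nabla g_\pm(y_\pm)\in y_\pm+\R e$. Subtracting the two equations for $z$ gives
$$
(1+\rho_+)(y_+-y_-)+(\rho_+-\rho_-)\nabla g_-(y_-)\in\R e .
$$
Hence $\dist(y_+-y_-,\R e)\le20b_0^2\delta\theta^j<\delta\theta^{j+1}$, contrary to \eqref{eq:sep}.

So at most one value of each bit lets the reading continue, and the count in the proof of Lemma~\ref{lem:nested} gives (b). We conclude as for Theorem~\ref{th:lower} that $\mathcal E_{\rm set}\ge\theta^D\delta/4$. Here $\delta\ge b_0\Delta_{n-1}/(48K\kappa\beta)$ and $\beta\le12(N+1)$, which proves the lower bound. \hfill$\blacksquare$

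\subsection{Proof of Theorem~\ref{th:single}}
Choose periods $T_j\to0$, $j\ge1$, so small that $\omega(T_j)\le6^{-j}$ and that \eqref{eq:ell} gives $\ell_j\ge j+1$. For each \emph{level} $j$, carry out the construction of Section~\ref{sec:hard} with period $T_j$, memory $S(T_j)$, the patches of Lemma~\ref{lem:nested}, and radius $r_j=5^{-j}R/(6\kappa)$. This gives a curve $c^j$ with a period of $W_j\ge j+1$ samples.

The balls of level $j$ lie in the shell $\frac34r_j\le\|x\|\le\frac{13}4r_j$, and these shells are disjoint. Let $g$ be $\frac12\|x\|^2$ plus the patches of all the levels. It is a finite pointwise limit of convex functions minimized at $0$. So it belongs to $\Gamma_0$ and is minimized at $0$.

Split the time axis into consecutive intervals, and assign each level to infinitely many of them. On an interval assigned to level $j$, put $c=\chi c^j$. Here $\chi$ is a smooth cutoff with values in $[0,1]$, which vanishes near the endpoints and equals $1$ on a full period of $c^j$. By the slack in \eqref{eq:slack}, long enough intervals and slowly varying cutoffs make \eqref{eq:f} admissible.

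Draw all labels independently and uniformly. The balls accumulate only at $0$, and a call at $z=0$ returns $0$. So each answer still depends on at most one label, and the events below are measurable.

Condition on the labels of all levels other than $j$. Lemma~\ref{lem:count} applies to the method for $T_j$ in infinitely many windows. As in the proof of Theorem~\ref{th:lower},
$$
E(T_j)\ge5^{-j}\vartheta^N\Delta_n
$$
with probability at least $1-2^{-W_j}\ge1-2^{-j-1}$, where $\Delta_n$ is evaluated at $T_j$. The failure probabilities sum to at most $\frac12$, so some choice of labels satisfies all these inequalities. For that choice, $E(T_j)/(\omega(T_j)\Delta_n)\ge(6/5)^j\vartheta^N\to\infty$. \hfill$\blacksquare$

\end{document}
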